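\documentclass[10pt]{article}
\usepackage[hmargin=35mm,vmargin=40mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zb}{\overline{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\title{The outer approximation algorithm can be superexponential\\
with three efficient extreme outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a multiobjective linear program with $p$ objectives and $N$ efficient
extreme outcomes, the projective outer approximation algorithm of Burton
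and Ozlen finishes with only $N+p$ vertices. In this paper we study how
many vertices it can hold along the way when $N$ is fixed. For generic
interior points, the worst case is $\lfloor p/2\rfloor+1$ finite vertices
when $N=2$, and $p^{\Theta(Np)}$ for every fixed $N\geq3$. The lower bound
holds on an open set of problems and interior points, when the algorithm
always cuts off a deepest vertex. We also give problems on which, for
every interior point, some run builds $(N-1)^{p-o(p)}$ vertices.
\end{abstract}

\section{Introduction}

An ordinary linear program is solved by a single optimal vertex. A
\emph{multiobjective linear program} has $p$ objectives that compete over
a common polytope, and the usual task is to list its \emph{efficient
extreme outcomes}. These are the non-dominated vertices of the set of
achievable objective vectors, and we denote their number by $N$.

Outer approximation algorithms enclose the achievable vectors in a
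simplex, and then cut this down to a target polytope from which the answer
can be read. Each cut is found by shooting a ray from a current vertex
towards a fixed interior point. Two targets concern us here:
\begin{itemize}
\item Benson \cite{benson} uses a bounded polytope $Y^\square$. It follows
from \cite[Theorem~4.10]{bo} that this has between $2^p$ and $2^pN$
vertices.
\item Burton and Ozlen \cite{bo} use a projective polytope $T^\leq$, whose
vertices are the $N$ efficient extreme outcomes and $p$ points at
infinity.
\end{itemize}
The contrast is sharpest when $N$ is fixed and $p$ grows. Then $T^\leq$
has $O(p^N)$ facets, and for a generic interior point the algorithm makes
$O(p^N)$ cuts. Whether the exponential cost has disappeared therefore
depends on the \emph{intermediate} polytopes, which are discussed only
informally in \cite{bo}.

For fixed $p$, polynomial output-sensitive bounds are known for algorithms
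of this family \cite{bm,bpst}. Avis, Bremner and Seidel \cite{abs} show
that incremental vertex enumeration can suffer superpolynomial
intermediate growth under many insertion orders, and Bremner
\cite{bremner} extends this to all orders. Csirmaz \cite{csirmaz} points
out the relevance of this to multiobjective programming. In those examples
the number of vertices exceeds the dimension by an unbounded amount, so
they do not cover fixed $N$. Nearer to our setting, products of simplices
defeat methods that triangulate \cite{abs}, and subpolytopes of the second
hypersimplex can have exponentially many facets \cite{tz}. However, outer
approximation does not triangulate, and it cannot choose its cuts freely.
We know of no earlier lower bound for it with $N$ fixed.

In this paper we find the worst case for each fixed $N$, up to an absolute
constant factor in the exponent. We count finite vertices only.
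\begin{itemize}
\item For $N=2$ and a generic interior point, no run holds more than
$\lfloor p/2\rfloor+1$ vertices, and this is sharp.
\item For $N\geq3$ and generic interior points, the worst case lies between
\[ p^{\left(\frac16\lfloor\frac{N-1}2\rfloor-o(1)\right)p}
   \quad\text{and}\quad p^{\left(\frac{N-1}2+o(1)\right)p}. \]
The lower bound uses just $N$ non-negative variables and one equation. It
holds on an open set of objective matrices and interior points, for every
run that always selects a deepest vertex (with depth measured along the
ray).
\item For $N\geq3$ there are problems on which \emph{every} interior point
admits a run with $(N-1)^{p-o(p)}$ vertices.
\end{itemize}
So even when the feasible set is a triangle, the projective algorithm can
build $p^{p/6-o(p)}$ vertices, whereas the polytope $Y^\square$ that it
avoids has at most $3\cdot2^p$. We also show that for fixed $N$ the facets
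can always be inserted in an order that keeps every polytope of polynomial
size. Our lower bounds must therefore use the way in which cuts are found.

Section~\ref{s-prelim} fixes notation and restates the algorithm.
Section~\ref{s-block} introduces a family of problems on which runs can be
controlled. Sections~\ref{s-lower} and~\ref{s-upper} prove the lower and
upper bounds, and Section~\ref{s-conc} discusses what remains open.

\section{Preliminaries}\label{s-prelim}

We maximise $y=Cx\in\R^p$ over a polytope $X$. Let $y_i^{\max}$ be the
maximum of the $i$th objective. We use the coordinates $z=y^{\max}-y$, in
which smaller is better. Let $L$ be the $p\times N$ matrix whose columns
are the efficient extreme outcomes in these coordinates. It is
non-negative, and has a zero in each row. Write
\[ \Delta=\{x\in\R^N_+ \mid x_1+\dots+x_N=1\},\qquad U=L\Delta+\R^p_+. \]
The projective polytope $T^\leq$ is $U$ together with its points at
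infinity. Its vertices are the columns of $L$ and the $p$ coordinate
directions \cite[Corollary~4.8]{bo}. Every intermediate polytope has these
same $p$ vertices at infinity, so we usually work with its finite part.
Unless we say otherwise, a \emph{vertex} is a finite vertex. In asymptotic
estimates $N$ is fixed, and implied constants may depend on $N$.

Each facet of $U$ is given either by $z_i\geq0$, or by $w\cdot z\geq1$
with $w\geq0$. In the second case we call $w$ a \emph{proper facet}.

\begin{lemma}\label{l-support}
There are at most $\binom{N+p}{N}$ proper facets. Each has at most $N$
non-zero entries, and if $w$ has exactly $N$ then $w^TL=\one^T$.
\end{lemma}

\begin{proof}
Each facet hyperplane is spanned by $p$ of the $N+p$ finite and infinite
vertices of $T^\leq$. It contains the $i$th vertex at infinity if and only
if $w_i=0$. So if $w$ has $k$ non-zero entries, the facet contains at
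least $k$ columns of $L$.
\end{proof}

In our coordinates, Algorithm~5.4 of \cite{bo} reads as follows.

\begin{algorithm}\label{a-outer}
Fix a point $\zb$ in the interior of $U$, and begin with $Q=\R^p_+$. While
$Q$ has a vertex outside $U$:
\begin{enumerate}[Step 1.]
\item Select such a vertex $v$.
\item Find the point where the segment $[v,\zb]$ meets the boundary of $U$.
\item Choose a half-space that supports $U$ at this point (the \emph{cut}).
\item Intersect $Q$ with the cut, and update the list of vertices.
\end{enumerate}
\end{algorithm}

A \emph{run} is any sequence of legal choices. Every run terminates with
$Q=U$ \cite[Theorem~5.5]{bo}. For $v\in\R^p_+\setminus U$, define the
\emph{depth}
\begin{equation}\label{e-depth}
\delta(v)=\max_w\frac{1-w\cdot v}{w\cdot\zb-1},
\end{equation}
where $w$ ranges over the proper facets. For $t\geq0$, the point
$(v+t\zb)/(1+t)$ lies in $U$ if and only if $t\geq\delta(v)$. Thus
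$\delta(v)$ is the ratio of the lengths of the parts of $[v,\zb]$ outside
and inside $U$. The point found in Step~2 is strictly positive, and the
facets through it are the maximisers in \eqref{e-depth}. The legal cuts
are therefore the inequalities $w\cdot z\geq1$ in which $w$ is a convex
combination of maximisers.

\begin{defn}
A run is \emph{greedy} if Step~1 always selects a vertex of largest depth.
It is \emph{non-degenerate} if the maximiser in \eqref{e-depth} is unique
for every selected vertex. We write $V(N,p)$ for the largest number of
vertices of $Q$ at any stage of any non-degenerate run, over all problems
with $p$ objectives and $N$ efficient extreme outcomes.
\end{defn}

For a given problem, all runs are non-degenerate unless $\zb$ lies on one
of finitely many hyperplanes. Indeed, only finitely many points are
vertices of polyhedra cut from $\R^p_+$ by proper facets, and a tie
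between two violated facets at such a point is a non-trivial affine
equation in $\zb$. This is what we mean by a \emph{generic} interior
point.

\section{Block problems}\label{s-block}

In this section we study problems whose objectives fall into $N$ classes
of nearly parallel functions. We attach a numerical label to each
objective, and use the labels to single out a set of facets. We then show
that the algorithm can insert exactly these facets, and we develop a tool
for counting the resulting vertices.

\subsection{Definitions and facets}

\begin{defn}
Partition the objectives into non-empty \emph{classes} $I_1,\dots,I_N$,
where $N\geq2$. Give each objective $i$ a \emph{tilt}
$\sigma_i\in[0,\frac1{2N})$, with $\sigma_i=0$ on $I_1\cup I_2$. The
corresponding \emph{block problem} maximises $-\ell(x)$ over $\Delta$,
where
\[ \ell_i(x)=x_k+\sigma_ix_1\qquad\text{for } i\in I_k. \]
A \emph{transversal} is a tuple
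$\bi=(i_1,\dots,i_N)\in I_1\times\dots\times I_N$. We define $w^\bi\in\R^p$
by
\[ w^\bi\cdot z=(1-\sigma_{i_3}-\dots-\sigma_{i_N})\,z_{i_1}
   +z_{i_2}+\dots+z_{i_N}. \]
For a set $\cD$ of transversals, put
$Q(\cD)=\{z\geq0\mid w^\bi\cdot z\geq1\text{ for all }\bi\in\cD\}$.
Given a vector of \emph{labels} $u\in\R^p$, we call $\bi$ \emph{active} if
$w^\bi\cdot u\geq0$, and we write $\cA$ for the set of active
transversals.
\end{defn}

The vectors $w^\bi$ are chosen so that
\begin{equation}\label{e-identity}
w^\bi\cdot\ell(x)=x_1+\dots+x_N\qquad\text{for all }x\in\R^N.
\end{equation}
We describe the facets in a form that allows for small perturbations.

\begin{lemma}\label{l-facets}
Let $L\geq0$ be a $p\times N$ matrix with a zero in each row. Suppose that
each row in class $k$ differs from the $k$th unit vector by less than
$\frac1{2N}$ in every entry. Then:
\begin{enumerate}[(i)]
\item The columns of $L$ are $N$ distinct vertices of $U=L\Delta+\R^p_+$.
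\item For each transversal $\bi$, the system $w^TL=\one^T$ has a unique
solution $w^\bi(L)$ supported within $\bi$. It is continuous in $L$, and
it is a proper facet if its entries on $\bi$ are positive.
\item Every proper facet that is not of the form $w^\bi(L)$ vanishes on
some class, and its entries sum to more than $2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a transversal $\bi$. The function $\sum_{j\neq k}z_{i_j}$ is less than
$\frac12$ at column $k$ and greater than $\frac12$ at every other column,
which proves (i). The rows indexed by $\bi$ form a strictly diagonally
dominant matrix, so $w^\bi(L)$ is unique and continuous. If it is positive
on $\bi$, it gives a valid inequality whose hyperplane contains all $N$
columns and $p-N$ vertices at infinity. These are linearly independent,
which proves (ii).

By Lemma~\ref{l-support}, a proper facet whose support meets every class
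has the form $w^\bi(L)$. If instead $w$ vanishes on $I_k$, then evaluating
it at column $k$ gives $1<\frac1{2N}\sum_iw_i$.
\end{proof}

For a block problem we have $Lx=\ell(x)$, and $w^\bi(L)=w^\bi$ by
\eqref{e-identity}. If all tilts are zero then there are no other proper
facets, since a vector that vanishes on $I_k$ is orthogonal to column $k$.

\subsection{Reaching the active facets}

We give two ways of reaching $Q(\cA)$. The first needs zero tilts, but
works for every interior point.

\begin{lemma}\label{l-downset}
Take a block problem with zero tilts and any interior point $\zb$. Number
each class $1,2,\dots$ so that $\zb$ is non-decreasing along it, and order
the transversals componentwise. Let $\cD$ be a down-set in this order, and
let $\bi$ be a minimal transversal outside $\cD$. Let $v$ be the $0/1$
vector with ones at the first $i_k-1$ objectives of each class $k$.

Then $v$ is a vertex of $Q(\cD)$ outside $U$, and $w^\bi$ attains its
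depth. Consequently, for every down-set $\cD$, some run passes through
$Q(\cD)$.
\end{lemma}

\begin{proof}
The point $v$ violates $w^\bj$ exactly when $\bj\geq\bi$, and then
$w^\bj\cdot v=0$. No such $\bj$ lies in $\cD$, so $v\in Q(\cD)\setminus U$.
Among these $\bj$, the denominator in \eqref{e-depth} is smallest at
$\bj=\bi$.

Replacing one entry $i_k$ of $\bi$ by any $j<i_k$ gives a member of $\cD$
whose inequality is tight at $v$. Together with the zero coordinates,
these equations determine $v$, so $v$ is a vertex. For the last statement,
insert the members of $\cD$ along a linear extension of the order.
\end{proof}

The second way allows tilts, and applies to all greedy runs.

\begin{lemma}\label{l-greedy}
Take any block problem with any labels. There is a non-empty open set of
pairs $(C,\overline y)\in\R^{p\times N}\times\R^p$ with the following
properties. The problem of maximising $Cx$ over $\Delta$ has $N$ efficient
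extreme outcomes, and $y^{\max}-\overline y$ is an interior point. Every
greedy run with this interior point passes through a polyhedron with at
least as many vertices as $Q(\cA)$.
\end{lemma}

\begin{proof}
Put $\zb=\ell(2\cdot\one)-\eta u$, where $\eta>0$ is so small that all
entries of $\zb$ exceed $\frac32$. Then $\zb$ is interior, and
$w^\bi\cdot\zb=2N-\eta\,w^\bi\cdot u$. This is at most $2N$ exactly when
$\bi$ is active. The facets in Lemma~\ref{l-facets}(iii) have
$w\cdot\zb>3N$. Calling $w^\bi$ an \emph{active facet} when $\bi\in\cA$,
we obtain
\begin{equation}\label{e-gap}
w\cdot\zb<w'\cdot\zb\quad\text{for all proper facets $w,w'$ with $w$
active and $w'$ not.}
\end{equation}
The pair $(L,\zb)$ depends continuously on $(C,\overline y)$. By
Lemma~\ref{l-facets}, the number of outcomes, the interiority of $\zb$ and
\eqref{e-gap} all persist in a neighbourhood, with $w^\bi(L)$ in place of
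$w^\bi$. Consider a greedy run for a pair in this neighbourhood.

Suppose that every cut so far is a convex combination of active facets,
and that some active facet $w$ has not itself been used. Let $S$ be its
support. Distinct transversals have incomparable supports, so no cut so
far is supported within $S$. The face $z_S=0$ of $Q$ is therefore
non-empty, and contains a vertex. This vertex lies outside $U$ and has
depth at least $1/(w\cdot\zb-1)$.

On the other hand, a facet $w'$ that is not active contributes at most
$1/(w'\cdot\zb-1)$ to \eqref{e-depth} at any vertex. By \eqref{e-gap}, all
maximisers at a deepest vertex are active, and the next cut is again a
convex combination of active facets. Since the run is finite, it must
reach
\[ Q_L=\{z\geq0\mid w^\bi(L)\cdot z\geq1\text{ for all }\bi\in\cA\}. \]

It remains to compare $Q_L$ with $Q(\cA)$. In homogeneous coordinates that
sum to one, both become bounded polytopes with $p$ additional vertices.
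The inequalities of $Q(\cA)$ have a strictly feasible point, so $Q_L$
converges to $Q(\cA)$ in the Hausdorff metric as the perturbation tends to
zero. A limit of polytopes with at most $M$ vertices has at most $M$
vertices. Hence, in a small enough neighbourhood, $Q_L$ has at least as
many vertices as $Q(\cA)$.
\end{proof}

The interior point in this proof can be made a standard one. Each $\ell_i$
has range $[0,1]$, and rescaling objectives does not affect depths or
runs. If we multiply objective $i$ by $1/(\zb_i-1)$, then $\overline y$
lies exactly one unit below the minimum of every objective. This is a
point of the kind suggested in \cite[Section~5.2]{bo}.

\subsection{Counting vertices}

It is easiest to find vertices in a slice of $Q(\cA)$ where some
coordinates are frozen. A slice can have many more vertices than the
polyhedron itself, so we need to freeze coordinates by passing to a
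\emph{face}. We do this with auxiliary objectives that perform addition,
in the spirit of von Staudt's constructions (see \cite{rg}).

\begin{defn}\label{d-frame}
Let $N\geq3$, and let $\Gamma$ be a finite set of positive integers. Let
$H$ be the smallest set that contains $\Gamma\cup\{0,1\}$ and is closed
under halving even numbers and subtracting one from odd numbers. A
labelled block problem is \emph{framed} if its objectives are of three
kinds:
\begin{itemize}
\item \emph{Frame objectives} have zero tilt. There is one for each label
in $H$ in class~$1$, one for each label in $H\cup-H$ in class~$2$, one for
each label in $-H$ in class~$3$, and one with label $0$ in every other
class.
\item \emph{Anchors} lie in classes $3,\dots,N$, have labels in $\Gamma$,
and may be tilted.
\item \emph{Free objectives} have zero tilt and arbitrary labels.
\end{itemize}
We write $R$ for the polyhedron of all $v\in\R^p$ that agree with $u$ on
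the frame and the anchors, and satisfy $w^\bi\cdot v\geq0$ for all
$\bi\in\cA$.
\end{defn}

The frame has $O(|\Gamma|\log(2\max\Gamma))$ objectives, and its labels in
classes $3,\dots,N$ are never positive. Duplicating an anchor does not
change the faces of $R$, so a construction can always be padded to any
larger number of objectives.

\begin{lemma}\label{l-count}
In a framed problem, if $R$ has $M$ pairwise disjoint non-empty faces then
$Q(\cA)$ has at least $M-p$ vertices.
\end{lemma}

\begin{proof}
Consider the pointed cone
\[ K=\{(z,z_0)\geq0\mid w^\bi\cdot z\geq z_0\text{ for all }\bi\in\cA\}. \]
Exactly $p$ of its extreme rays have $z_0=0$, and the others correspond to
the vertices of $Q(\cA)$. Let $K_0$ be the face on which
$w^\bi\cdot z=z_0$ for every transversal that has no free objective and
satisfies $w^\bi\cdot u=0$.

For $(z,z_0)\in K_0$, let $x_k$ be the entry of $z$ at the frame objective
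with class $k$ and label $0$. These objectives form a transversal, so
$\sum_kx_k=z_0$. The vector $v=z-\ell(x)$ vanishes on them, and by
\eqref{e-identity} it satisfies $w^\bi\cdot v=w^\bi\cdot z-z_0$ for every
$\bi$. Write $v_k(a)$ for its entry at the frame objective with class $k$
and label $a$. The equations of $K_0$ give
\[ v_1(a)+v_2(b)+v_3(c)=0\qquad\text{for all frame labels with }a+b+c=0. \]

For $n\in H$, the triples $(n,0,-n)$, $(0,n,-n)$ and $(n,-n,0)$ show that
\[ v_1(n)=v_2(n)=-v_3(-n)=-v_2(-n). \]
Put $\rho=v_1(1)$, which is a linear function on $K_0$. Using
$(\frac n2,\frac n2,-n)$ for even $n$ and $(n-1,1,-n)$ for odd $n$, we
find by induction that $v_1(n)=\rho n$. An anchor with label $\gamma$
forms a transversal with the frame objective of class~$2$ and label
$-\gamma$, and with frame objectives of label $0$ in the other classes.
Its entry in $v$ is therefore $\rho\gamma$. So $v=\rho u$ on the frame and
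the anchors, and $v/\rho\in R$ whenever $\rho>0$.

Now let $\Phi$ be a non-empty face of $R$, defined by making some set of
active transversals tight. Let $K_\Phi$ be the face of $K_0$ on which the
same transversals are tight. For $v'\in\Phi$ and small $\eta>0$, the point
$(\ell(\one)+\eta v',N)$ lies in $K_\Phi$ and has $\rho=\eta$. Hence
$K_\Phi$ has an extreme ray on which $\rho>0$, and on this ray
$v/\rho\in\Phi$. Disjoint faces of $R$ thus give distinct extreme rays
of~$K$.
\end{proof}

\section{Lower bounds}\label{s-lower}

We now choose labels for which $R$ is complex. Both constructions divide
the free objectives into many groups that share a small set of anchors. A
large parameter $\tau$ keeps the groups from interacting, so that their
contributions multiply.

\subsection{An exponential bound for every interior point}

Our first construction encodes the staircase triangulation of a product of
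simplices (see \cite{drs}).

\begin{theorem}\label{t-exp}
Fix $N\geq3$. For all large $p$ there is a problem with $p$ objectives,
feasible set $\Delta$ and $N$ efficient extreme outcomes, such that for
every interior point some run of Algorithm~\ref{a-outer} builds a
polyhedron with at least $(N-1)^{p-O(\sqrt p\log p)}$ vertices.
\end{theorem}

\begin{proof}
Let $\nu=N-1$, and let $r$ and $q$ be positive integers. Put
$A=\binom{\nu r+1}2$, $D=A+1$ and $\Lambda=D(\nu r+1)$. Put
$\omega_k=(q+1)^{k-1}$ for $k<\nu$, and $\omega_\nu=-\sum_{k<\nu}\omega_k$.
For $t_1,\dots,t_\nu\in\{0,\dots,q\}$, the integer $\sum_kt_k\omega_k$
vanishes if and only if all $t_k$ are equal. We build a framed problem
with zero tilts as follows.
\begin{itemize}
\item For $0\leq s\leq\nu r$, class $N$ has an anchor with the positive
label $\gamma_s=\Lambda-Ds+A-\binom{s+1}2$.
\item For $1\leq t\leq q$, $1\leq k\leq\nu$ and $0\leq j\leq r$, class $k$
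has a free objective $(t,k,j)$ in \emph{group} $t$. Its label is
$Dj+\tau t\omega_k$, with $\Lambda$ subtracted if $k=1$.
\end{itemize}
We regard the frame as group $0$.

For each $t\geq1$, choose an ordered partition of $\{1,\dots,\nu r\}$ into
sets $P_{t,1},\dots,P_{t,\nu}$ of size $r$. Form $v$ from $u$ by adding to
entry $(t,k,j)$ the sum of the $j$ smallest elements of $P_{t,k}$, and
subtracting $A$ if $k=1$. We claim that $v\in R$ for large $\tau$. To see
this, consider the first $\nu$ members of a transversal $\bi$.
\begin{itemize}
\item If they all lie in the frame, then $w^\bi\cdot v=w^\bi\cdot u$.
\item If they do not all lie in one group, then $w^\bi\cdot u$ and
$w^\bi\cdot v$ equal the same non-zero integer multiple of $\tau$, up to
terms independent of $\tau$. For large $\tau$ they have the same sign.
\item Otherwise they are $(t,k,j_k)$ for some $t\geq1$. Put $J=\sum_kj_k$.
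If $i_N$ lies in the frame then $w^\bi\cdot u\leq DJ-\Lambda<0$. If $i_N$
is the anchor with label $\gamma_s$, then
\[ w^\bi\cdot u=D(J-s)+A-\tbinom{s+1}2,\qquad
   w^\bi\cdot v=D(J-s)+A'-\tbinom{s+1}2, \]
where $A'$ is a sum of $J$ distinct positive integers. So $\bi$ is active
exactly when $J\geq s$, and in that case $w^\bi\cdot v\geq0$.
\end{itemize}
This proves the claim.

In the last case, equality holds when $j_k=|P_{t,k}\cap\{1,\dots,s\}|$ for
all $k$. Subtract the resulting equations for $s-1$ and $s$. This shows
that, throughout the smallest face of $R$ containing $v$, entry $(t,k,j)$
exceeds entry $(t,k,j-1)$ by $D+s$, where $s$ is the $j$th smallest
element of $P_{t,k}$. Any point of this face therefore determines all of
the partitions. The number of pairwise disjoint faces obtained is
\[ \left(\frac{(\nu r)!}{(r!)^\nu}\right)^q\geq
   \frac{\nu^{\nu rq}}{(\nu r+1)^{\nu q}}. \]

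We have used $\nu q(r+1)+O(r\log r)$ objectives. Take
$r=\lfloor\sqrt p\rfloor$, take $q$ as large as possible, and pad. Then
$q=O(\sqrt p)$ and $\nu rq=p-O(\sqrt p\log p)$, so Lemma~\ref{l-count}
gives the stated number of vertices for $Q(\cA)$.

Finally, a block problem with zero tilts depends only on its class sizes.
Given any interior point, number the classes as in Lemma~\ref{l-downset},
and assign the labels of each class in non-increasing order. Then $\cA$ is
a down-set, and some run passes through $Q(\cA)$.
\end{proof}

\subsection{A superexponential bound for greedy runs}

With tilts, two free objectives can describe a point in the plane, and
each choice of anchors can describe a line. Our plan is to confine each of
about $p/2$ points to its own polygon, where every polygon has
$p^{\Omega(N)}$ corners.

Let $\cL_3,\dots,\cL_N$ be non-empty finite families of affine functions
of one variable $\xi$. By a \emph{sum} we mean a sum of one function from
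each family. The \emph{floor} of a point $(\xi_0,\zeta_0)$ is the
pointwise maximum of all sums $\lambda$ with $\lambda(\xi_0)\leq\zeta_0$.

\begin{lemma}\label{l-lines}
Suppose the families have $m$ members in total, all with integer
coefficients. Let $J_1,\dots,J_q$ be pairwise disjoint compact intervals
that avoid $0$. For each $t$, let $(\xi_t,\zeta_t)$ be a point with
$\xi_t\in J_t$ whose floor $f_t$ has at least $n$ breakpoints in $J_t$.
Suppose that all coefficients, and all $\xi_t$ and $\zeta_t$, are bounded
in absolute value by an integer $B\geq2$.

Then there is a framed problem with $2q+O(m\log B)$ objectives for which
$R$ has at least $n^q$ vertices.
\end{lemma}

\begin{proof}
Add $B\xi-4NB^2$ to every function in every family, and add
$(N-2)(B\xi_t-4NB^2)$ to each $\zeta_t$. The breakpoints do not change.
Now all slopes are non-negative and all constant terms are negative.
Moreover, if $\lambda$ is a partial sum that omits at least one family,
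then
\begin{equation}\label{e-partial}
\zeta_t-\lambda(\xi_t)\leq B+N(B^2+B)+B^2-4NB^2<0.
\end{equation}

For each function $\alpha\xi+\beta$ in $\cL_k$, give class $k$ an anchor
with label $-\beta$ and tilt $\alpha/\tau$. These tilts are legal for
large $\tau$, and the frame does not depend on $\tau$. For each $t$, give
class~$1$ a free objective $a_t$ with label $\tau\xi_t$, and give
class~$2$ a free objective $b_t$ with label $\zeta_t-\tau\xi_t$.

Let $v$ agree with $u$ on the frame and the anchors, and write its entries
at $a_t$ and $b_t$ as $\tau\xi'_t$ and $\zeta'_t-\tau\xi'_t$. If $\bi$
consists of $a_t$, $b_t$ and anchors whose functions add up to $\lambda$,
then
\[ w^\bi\cdot v=\zeta'_t-\lambda(\xi'_t),\qquad
   w^\bi\cdot u=\zeta_t-\lambda(\xi_t). \]
So the active transversals of this kind say precisely that
$\zeta'_t\geq f_t(\xi'_t)$.

For each $t$, choose a breakpoint $\xi'_t\in J_t$ and put
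$\zeta'_t=f_t(\xi'_t)$. There are at least $n^q$ such choices, and only
finitely many. We check the remaining transversals.
\begin{itemize}
\item If $\bi$ has no free objective, then $w^\bi\cdot v=w^\bi\cdot u$.
\item If $\bi$ contains $a_t$, $b_t$ and a frame objective, then it is
inactive. This follows from \eqref{e-partial}, since frame labels in
classes $3,\dots,N$ are not positive.
\item If $\bi$ contains $a_t$ and $b_{t'}$ with $t\neq t'$, then
$w^\bi\cdot v=\tau(\xi'_t-\xi'_{t'})+O(1)$ as $\tau\to\infty$. If its only
free objective is $a_t$ or $b_t$, then $w^\bi\cdot v=\pm\tau\xi'_t+O(1)$.
The same formulae hold for $u$, with $\xi$ in place of $\xi'$. The
intervals are disjoint and avoid $0$, so $w^\bi\cdot v$ and
$w^\bi\cdot u$ have the same sign for large $\tau$.
\end{itemize}
Hence $v\in R$. It is a vertex, because each pair $(\xi'_t,\zeta'_t)$ is
determined by two tight inequalities with different slopes.
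\end{proof}

We now need many floors with many breakpoints, formed from far fewer
functions. We start from Elekes' grid of points and lines \cite{elekes},
and perturb it so that concurrent lines open out into convex chains. A
similar passage from incidences to convex position appears in
\cite{bilka}. For larger $N$ we spread each function over several families
by evaluation and interpolation, as in Toom--Cook multiplication
\cite[Section~4.3.3]{knuth}.

\begin{lemma}\label{l-grid}
Fix $N\geq3$ and put $d=\lfloor(N-1)/2\rfloor$. For every large integer
$r$, with $G=r\lceil\log r\rceil^2$, the hypotheses of Lemma~\ref{l-lines}
can be met with
\[ m=O(Gr^2),\qquad q=G^2r,\qquad n=r^d-1,\qquad B=r^{O(1)}. \]
\end{lemma}

\begin{proof}
For integers $s$ and $c$, and an integer $E$ to be chosen below, define
\[ \lambda_{s,c}(\xi)=(E-c)(s\xi+c). \]
The points will be indexed by the integer pairs $(g,h)$ with
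$1\leq g\leq G$ and $1\leq h\leq Gr$. We proceed in three stages.

\medskip\noindent\emph{(i) The families.}
Put $\kappa=\sum_{i=0}^{d-1}(2d-1)^i$. Consider sequences of integer pairs
$(s_j,c_j)$, for $1\leq j\leq2d-1$, in the box
\begin{equation}\label{e-box}
|s|\leq\kappa r,\qquad |c|\leq2\kappa Gr.
\end{equation}
Call a sequence \emph{coherent} if $s_j=P_1(j)$ and $c_j=P_2(j)$ for some
polynomials $P_1,P_2$ of degree less than $d$. This says that all $d$th
differences vanish. These differences are $2(d-1)$ integer linear forms,
with values of size $O(Gr)$. Combine them using powers of an integer that
exceeds all of their absolute values. We obtain a single form
$\sum_j(\phi_js_j+\chi_jc_j)$, with integer coefficients of size
$r^{O(1)}$, that vanishes exactly on the coherent sequences.

The Lagrange coefficients
\[ \mu_j=\prod_{i\neq j}\frac{r-i}{j-i}
   =\pm\binom{r-1}{j-1}\binom{r-j-1}{2d-1-j}
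   \qquad(1\leq i,j\leq 2d-1) \]
are integers, and $\sum_j\mu_jP(j)=P(r)$ whenever $\deg P\leq2d-2$. Since
$\lambda_{s,c}$ is quadratic in $(s,c)$, every coherent sequence satisfies
\[ \sum_j\mu_j\lambda_{s_j,c_j}=\lambda_{s,c},\qquad\text{where }
   (s,c)=(P_1(r),P_2(r))=\sum_j\mu_j(s_j,c_j). \]
Let $\Sigma$ be the set of integer pairs $(s,c)$ that arise in this way.
It contains $(s,h-gs)$ for every index $(g,h)$ and every $0\leq s<r^d$:
take the base $r$ digits of $s$ as the coefficients of $P_1$, and take
$P_2=h-gP_1$.

Choose an integer $Z=r^{O(1)}$ with $Z\geq Gr$ that bounds $|s|$ and $|c|$
on $\Sigma$, and put $E=20Z^6$. For $1\leq j\leq2d-1$, let $\cL_{j+2}$
consist of the functions
\[ \mu_j\lambda_{s,c}+W(\phi_js+\chi_jc) \]
with $(s,c)$ in the box \eqref{e-box}, where $W$ is chosen in stage~(ii).
If $N$ is even, let the remaining family be $\cL_N=\{0\}$. For $N=3$ all
of this reduces to a single family, consisting of the functions
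$\lambda_{s,c}$.

\medskip\noindent\emph{(ii) The points.}
Define
\[ \xi_{g,h}=g-\frac{gh}E,\qquad \zeta_{g,h}=Eh-h^2+\frac E2,\qquad
   J_{g,h}=\Bigl\{\xi_{g,h}+\frac\theta{E^2}\Bigm| |\theta|\leq2Z^4\Bigr\}. \]
The centres $\xi_{g,h}$ are at least $1/E$ apart, so the intervals are
pairwise disjoint. They all lie in $(0,G+1)$.

Choose an integer $W=r^{O(1)}$ such that $W/2$ exceeds every
$|\zeta_{g,h}|$, and exceeds every $|\sum_j\mu_j\lambda_{s_j,c_j}|$ on
$[0,G+1]$. The sum given by an incoherent sequence is then either above
$W/2$ throughout this range, or below $-W/2$ throughout. In the first case
it is excluded from every floor, and in the second it lies below all
coherent sums. So, provided that each floor includes a coherent sum, we
need only consider the functions $\lambda_{s,c}$ with $(s,c)\in\Sigma$.

\medskip\noindent\emph{(iii) The breakpoints.}
Fix $(g,h)$. For $(s,c)\in\Sigma$, let $e$ be the integer $gs+c-h$.
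Expanding at $\xi=\xi_{g,h}+\theta/E^2\in J_{g,h}$ gives
\begin{equation}\label{e-expand}
\lambda_{s,c}(\xi)-(Eh-h^2)
 =e(E-h-c)+\frac{s(\theta+cgh)}E-\frac{cs\theta}{E^2}.
\end{equation}
The last two terms together are less than $1$ in absolute value, and
$E-h-c>E/2+1$. So $\lambda_{s,c}$ is included in the floor exactly when
$e\leq0$. Pairs with $e=0$ exist by stage~(i), and only these can attain
the floor on $J_{g,h}$.

For an integer $0\leq s_0<r^d$, take $\theta=2g^2hs_0-gh^2$, which
satisfies $|\theta|\leq2Z^4$. When $e=0$ we have $c=h-gs$, and $E$ times
the right-hand side of \eqref{e-expand} becomes
\[ g^2h\bigl(s_0^2-(s-s_0)^2\bigr)-\frac{cs\theta}E. \]
The final term is at most $\frac1{10}$ in absolute value, so $s=s_0$ is
the unique maximiser. The floor therefore has at least $r^d$ pieces that
meet $J_{g,h}$, and at least $r^d-1$ breakpoints there. The bounds on $m$
and $B$ are immediate from the construction.
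\end{proof}

Our main lower bound now follows.

\begin{theorem}\label{t-super}
Fix $N\geq3$. For all large $p$ there is a non-empty open set of pairs
$(C,\overline y)\in\R^{p\times N}\times\R^p$ such that maximising $Cx$
over $\Delta$ gives $N$ efficient extreme outcomes, and every greedy run
of Algorithm~\ref{a-outer} with interior point $y^{\max}-\overline y$
builds a polyhedron with at least
\[ p^{\left(\frac16\lfloor\frac{N-1}2\rfloor-o(1)\right)p} \]
vertices.
\end{theorem}

\begin{proof}
Lemmas~\ref{l-lines} and~\ref{l-grid} give a framed problem with
$2q+O(Gr^2\log r)=(2+o(1))q$ objectives, where
$q=r^3\lceil\log r\rceil^4$. Take the largest $r$ for which this is at
most $p$, and pad. Consecutive values of $q$ have ratio tending to $1$, so
$q=(\frac12-o(1))p$ and $r=p^{1/3-o(1)}$. By Lemma~\ref{l-count}, the
polyhedron $Q(\cA)$ has at least $(r^d-1)^q-p=p^{(d/6-o(1))p}$ vertices.
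Now apply Lemma~\ref{l-greedy}.
\end{proof}

Because the set of examples is open, the theorem does not depend on
repeated objectives or on ties in the choice of cut.

\section{Upper bounds}\label{s-upper}

We finish by showing that Theorem~\ref{t-super} is best possible in three
respects. It fails for $N=2$, its exponent has the right order, and it
cannot be extended to all insertion orders.

\subsection{The worst case for fixed $N$}

\begin{theorem}\label{t-two}
For all $p\geq2$ we have $V(2,p)=\lfloor p/2\rfloor+1$.
\end{theorem}

\begin{proof}
A zero row of $L$ gives a coordinate that appears in no cut and vanishes
at every vertex, so we may discard it. Every other row has exactly one
non-zero entry. After rescaling, we have a block problem with two classes
and zero tilts. Number the classes as in Lemma~\ref{l-downset}. We show by
induction that the cuts of a non-degenerate run always form a down-set
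$\cD$.

View $\cD$ as a bipartite graph on $I_1\cup I_2$. By total unimodularity,
the vertices of $Q(\cD)$ are the incidence vectors of its minimal vertex
covers. An objective lies in a minimal cover if and only if it has a
neighbour outside that cover. Neighbourhoods shrink along each class, so
the cover meets each class in an initial segment, and either segment
determines the other. Hence $Q(\cD)$ has at most
$\min(|I_1|,|I_2|)+1\leq\lfloor p/2\rfloor+1$ vertices.

If such a vertex lies outside $U$, then both segments are proper. Let
$i_1$ and $i_2$ be the first objectives that they omit, so that
$\bi=(i_1,i_2)\notin\cD$. If $i_1>1$, then $i_1-1$ has a neighbour
$j\geq i_2$, and so $(i_1-1,i_2)\in\cD$. The same holds with the classes
exchanged, so $\bi$ is minimal outside $\cD$. By Lemma~\ref{l-downset} and
non-degeneracy, the next cut is $w^\bi$. This completes the induction.

For the lower bound, take classes of sizes $k=\lfloor p/2\rfloor$ and
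$p-k$, and a generic interior point. The down-set
$\{\bi\mid i_1+i_2\leq k+1\}$ has $k+1$ minimal covers, and
Lemma~\ref{l-downset} shows that some run reaches it.
\end{proof}

Non-degeneracy is needed here. If $\zb=\one$ in the last example, then
$(1,1),\dots,(k,k)$ are legal cuts whichever vertices are selected, and
they produce $2^k$ vertices.

\begin{theorem}\label{t-main}
For every fixed $N\geq3$,
\[ \frac16\left\lfloor\frac{N-1}2\right\rfloor-o(1)\ \leq\
   \frac{\log V(N,p)}{p\log p}\ \leq\ \frac{N-1}2+o(1). \]
\end{theorem}

\begin{proof}
The open set in Theorem~\ref{t-super} contains pairs with a generic
interior point, which gives the lower bound. In a non-degenerate run every
cut is a proper facet. By Lemma~\ref{l-support}, each intermediate
projective polytope has at most $F=\binom{N+p}N+p+1$ facets. McMullen's
upper bound theorem \cite{mcmullen} implies that a $p$-dimensional
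polytope with at most $F$ facets has at most
$2\binom Fk\leq2(\mathrm{e}F/k)^k$ vertices, where $k=\lfloor p/2\rfloor$.
Since $F/k=O(p^{N-1})$, the upper bound follows.
\end{proof}

\subsection{A polynomial insertion order}

Lexicographic insertion is known to give small intermediate polytopes for
the cube \cite{km}. An order of the same kind works here.

\begin{theorem}\label{t-order}
Fix $N$. For every problem with $N$ efficient extreme outcomes, the proper
facets can be ordered so that every initial segment cuts from $\R^p_+$ a
polyhedron with $O(p^{N^2})$ vertices.
\end{theorem}

\begin{proof}
For a set $S$ of objectives, put
\[ U_S=\{z\geq0\mid z_S\geq(Lx)_S\text{ for some }x\in\Delta\}. \]
A point $z\geq0$ lies in $U_S$ if and only if it can be moved into $U$ by
increasing its coordinates outside $S$. So $U_S$ is cut from $\R^p_+$ by
the proper facets supported within $S$.

Order the facets by the value of $\sum_{i\in S}2^i$ on their supports $S$.
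Suppose that the last facet inserted has support $S=\{s_1>\dots>s_k\}$,
where $k\leq N$. The sets that precede $S$ are exactly the subsets of the
sets $S_j=\{s_1,\dots,s_{j-1}\}\cup\{1,\dots,s_j-1\}$, for $1\leq j\leq k$.
The current polyhedron is therefore $U_{S_1}\cap\dots\cap U_{S_k}$, cut by
some facets with support $S$. There are at most $2^N$ of these, since each
is determined by the columns of $L$ that it contains.

Introduce a witness $x^j\in\Delta$ for each $U_{S_j}$. Every vertex of the
current polyhedron is the image of a vertex of the resulting polyhedron in
the variables $(z,x^1,\dots,x^k)$. At such a vertex, each $z_i$ with
$i\notin S$ is the largest of $0$ and the values $(Lx^j)_i$ with
$i\in S_j$. So the vertex is determined by $(z_S,x^1,\dots,x^k)$, which
ranges over an affine space of dimension $kN\leq N^2$.

In this space, consider the hyperplanes $(Lx^j)_i=0$ and
$(Lx^j)_i=(Lx^{j'})_i$, along with the boundaries of those constraints
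that involve only $z_S$ and the witnesses. There are $O(p)$ of them. Our
point is a vertex of their arrangement, since otherwise a short segment
through it would lift to a feasible segment with the original vertex in
its interior. The arrangement has $O(p^{N^2})$ vertices.
\end{proof}

\section{Conclusions}\label{s-conc}

For fixed $N$, passing from $Y^\square$ to $T^\leq$ makes the final
polytope small. With a generic interior point this saving extends to every
run when $N=2$, but it does not do so for any larger $N$. From three
outcomes onwards, greedy runs can build $p^{\Theta(Np)}$ vertices, and no
choice of interior point rules out exponential runs. These are also lower
bounds on the time and space of such runs, in any implementation that
lists the vertices.

By contrast, an inner approximation algorithm that inserts only vertices
of $T^\leq$, such as that of Csirmaz \cite{csirmaz}, never holds more than
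$\binom{N+p}N$ facets. The worst cases of the two approaches are therefore
far apart on problems with many objectives and few outcomes.

Our lower bounds do not cover every rule for Step~1. In particular, we
measure depth along the ray, and we have not analysed the selection rules
proposed in \cite{dlsw,ku}. Nor does Theorem~\ref{t-order} say that its
order can be realised by a run. It remains open whether, for fixed $N$,
every problem admits some run of polynomial size. It would also be
interesting to close the constant gap in Theorem~\ref{t-main}, which for
$N=3$ lies between $\frac16$ and $1$.

\end{document}
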